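# Optimal Layouts of Transshipment Facilities Need Not Be Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Facilities on a homogeneous plane incur a set-up cost, serve their nearest customers directly, and are replenished along one tour. Under the Euclidean and rectilinear metrics, a lattice whose rows carry the tour is known to be optimal. This paper shows that other metrics behave differently. Arbitrarily close to the rectilinear metric we construct a polygonal metric, used for both inbound and outbound travel, and determine an optimal layout for an interval of inbound costs. Its rows pair up, the tour zigzags within each pair, and every lattice is strictly more expensive. We also allow the inbound and outbound metrics to differ. A lattice is then optimal whenever the outbound metric is rectilinear. In contrast, for every outbound metric with a hexagonal unit ball and every $m$, there is an inbound metric for which, at all sufficiently small positive inbound costs, no periodic layout with at most $m$ facilities per period is optimal. The savings that we establish are very small, so the results concern the structure of exact optima.

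## 1 Introduction

Continuous location-routing models commonly optimize one service region and repeat it across the plane. This presumes that the best layout is a lattice. Xie and Ouyang (2015) obtained such layouts for a transshipment system with set-up, outbound and inbound costs. They treated the Euclidean and rectilinear metrics, and asked for the optimal pattern under other metrics.

Other metrics arise from road networks. If roads run in finitely many directions, travel cost is a norm with a polygonal unit ball (Ward and Wendell, 1985). Two directions give a parallelogram, and three give a hexagon. Inbound and outbound vehicles may also use different networks, as when trains supply terminals that are served by trucks.

The problem is as follows. Demand has unit density on $\Omega_D=D\Omega$, where $\Omega$ is a fixed parallelogram of unit area. Outbound distance is measured by a norm $\|\cdot\|$ and inbound distance by a norm $\|\cdot\|_{\rm in}$. For $f,r>0$, a finite set of facilities $Y\subset\Omega_D$ has cost

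$$
\mathrm{Cost}(Y)=f|Y|+\int_{\Omega_D}\min_{y\in Y}\|x-y\|\,dx+r\,\mathrm{TSP}(Y),
$$

where $\mathrm{TSP}(Y)$ is the inbound length of a shortest tour through $Y$. Define

$$
z^*=\liminf_{D\to\infty}D^{-2}\inf_Y\mathrm{Cost}(Y),\qquad 
z(X)=\liminf_{D\to\infty}D^{-2}\mathrm{Cost}(X\cap\Omega_D).
$$

A layout $X\subset\mathbb R^2$ is *optimal* if $z(X)=z^*$. It is *$m$-periodic* if it is a union of at most $m$ translates of a lattice.

**Property 1.**

(i) By dilation, the problem depends on $f,r$ only through $r/f^{2/3}$. A linear change of coordinates, applied to both norms, only rescales this ratio.

(ii) Suppose a periodic layout $X$ is covered by a periodic family of disjoint two-way infinite paths with mean step length $\ell$. Then $\mathrm{TSP}(X\cap\Omega_D)\le \ell\,|X\cap\Omega_D|+O(D)$.

For (ii), the paths break into $O(D)$ pieces whose ends lie near the boundary. Join these ends to the boundary. Add the boundary itself, and a second copy of every other arc between junctions. The resulting graph is Eulerian and can be shortcut to a tour.

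Earlier work points toward lattices. Without inbound cost, regular hexagons are optimal in the Euclidean plane (Fejes Tóth, 1953; Haimovich and Magnanti, 1988). Cachon (2014) compared three regular tessellations with a tour cost, and Carlsson and Jia (2015) solved two limiting regimes. Xie and Ouyang (2015) found lattices of elongated hexagons that are optimal under the rectilinear metric and within 0.3% of optimal under the Euclidean metric. Chen and Xie (2026) closed the Euclidean gap at fixed facility density, for every inbound cost. In the related problem of packing translates of a convex disc, a lattice is optimal whatever the disc (Rogers, 1951). Bétermin and Furlanetto (2024) study crystallization for pair potentials under arbitrary norms.

This paper proves three results.

1. If the outbound unit ball is a parallelogram, a lattice is optimal for every inbound norm and all costs (Proposition 1). This is a short extension of the rectilinear result of Xie and Ouyang.
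2. Arbitrarily close to the rectilinear norm there is a polygonal norm, used for both inbound and outbound travel, for which no lattice is optimal on an interval of values of $r/f^{2/3}$. On this interval we prove that a 2-periodic zigzag layout is optimal among all layouts (Proposition 2).
3. If the outbound unit ball is any hexagon, then for every $m$ there is an inbound norm for which no $m$-periodic layout is optimal when $r/f^{2/3}$ is sufficiently small (Proposition 3).

The second result shows that the question of Xie and Ouyang cannot be answered within the class of lattices. The third shows that, with two metrics, no bound on the period repairs this.

Our lower bounds separate nearly perfect neighborhoods from costly defects, as is customary in crystallization proofs (e.g., Theil, 2006). The pairing of rows resembles the Peierls (1955) distortion of a chain of atoms.

Section 2 treats the rectilinear outbound metric. Section 3 constructs the zigzag optimum, and Section 4 rules out short periods. Section 5 discusses the results and Section 6 concludes. The lemmas are proved in the appendix.

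## 2 Rectilinear Outbound Metric: the Special Case in Which a Lattice Is Always Optimal

Choose coordinates in which $\|\cdot\|$ is the maximum norm. For a step $e=(u,v)$ put

$$
g_\mu(e)=\int_0^\mu\left[4t^2-(2t-|u|)_+(2t-|v|)_+\right]dt .
$$

The quantity $\max_e\{g_\mu(e)-r\|e\|_{\rm in}\}$ is continuous in $\mu$ and grows from $0$ to $\infty$. Choose $\mu$ so that it equals $f$.

Add the squares of radius $t$ about the facilities one at a time, in tour order. Each new square adds at most the part not covered by its predecessor. This is the bound of Hunter (1976), which Chen and Xie (2026) use for discs. Integration over $t\le\mu$ gives

$$
\int_{\Omega_D}\Big(\mu-\min_y\|x-y\|\Big)dx\le \tfrac43\mu^3+\sum_{\text{steps }e}g_\mu(e)\le \tfrac43\mu^3+f|Y|+r\,\mathrm{TSP}(Y).
$$

Hence $z^*\ge\mu$.

After reflecting the axes, a maximizing step satisfies $0\le u,v\le2\mu$, and it is nonzero. The squares of radius $\mu$ about its multiples form a band between two staircases. Translation by $(2\mu,v-2\mu)$ carries one staircase to the other, so translates of the band tile the plane. Within a row, the squares containing a given point are consecutive. Thus the lattice generated by $(u,v)$ and $(2\mu,v-2\mu)$ attains the bound, up to boundary terms.

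**Proposition 1.** *If the outbound unit ball is a parallelogram, then some lattice is optimal, for every inbound norm and all $f,r>0$.*

For other metrics we need to measure how far the balls are from tiling. Given $\mu>0$, define

$$
\psi_y(x)=\mu-\|x-y\|,\qquad I=\int_{\mathbb R^2}(\psi_0)_+,\qquad 
\Delta=\sum_y(\psi_y)_+-\max_y\psi_y .
$$

We call $\Delta$ the *mismatch*. It is nonnegative, and it vanishes identically exactly when the balls of radius $\mu$ tile the plane. By its definition,

$$
\mathrm{Cost}(Y)-\mu D^2\ge (f-I)|Y|+\int_{\Omega_D}\Delta+r\,\mathrm{TSP}(Y). \tag{1}
$$

For a periodic layout with facility density $\nu$,

$$
z(X)-\mu=\nu\,\big(f-I+\mathcal E(X)\big). \tag{2}
$$

Here $\mathcal E(X)$ is the mismatch per facility, plus $r$ times the lower limit of the tour length per facility.

## 3 Spatial Configuration under a Single Polygonal Metric

### 3.1 Hexagons and Facility Triangles

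Write $\wedge$ for the determinant, and let $(i,j,k)$ run over the cyclic orders of $(1,2,3)$. Every centrally symmetric convex hexagon is linearly equivalent to

$$
H=\sum_i[-s_i/2,\,s_i/2],\qquad s_1=(1,0),\quad s_2=(0,1),\quad s_3=-(A_1,A_2),
$$

with $A_1,A_2>0$. Put $e_i=s_j-s_k$ and $\kappa_i=\frac12 s_i\wedge e_i$, so that

$$
\kappa_1=\tfrac12(1+A_2),\qquad \kappa_2=\tfrac12(1+A_1),\qquad \kappa_3=\tfrac12(A_1+A_2).
$$

The sides of $H$ are the segments $\pm\frac12(e_i+\xi s_i)$, $|\xi|\le1$. The vectors $e_i$ sum to zero and generate the lattice $\Lambda_0$ by which $H$ tiles. Below, $c$ and $C$ denote positive constants that depend only on $H$ and on a tolerance $\varepsilon$ fixed in advance.

For $\delta=(\delta_1,\delta_2,\delta_3)$ with zero sum, let $T_\delta$ be the triangle with edge vectors $e_i+\delta_i$. Write

$$
\delta_i=\tfrac12(d_ie_i+\sigma_is_i),\qquad |\delta|=\max_i|\delta_i| .
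$$

Thus $d_i$ pulls two neighboring hexagons apart, while $\sigma_i$ slides them along their common side. Since $\kappa_id_i=s_i\wedge\delta_i$, the area of the triangle is

$$
|T_\delta|=|T_0|+\tfrac12\sum_i\kappa_id_i+\tfrac12\,\delta_1\wedge\delta_2. \tag{3}
$$

Let $E(\delta)$ be the integral over $T_\delta$ of the mismatch of its three vertices. The reflected triangle $-T_\delta$ gives the same value. When the norm, $\mu$ and the nearby facilities are close to $\|\cdot\|_H$, $1$ and a translate of $\Lambda_0$, no other facility affects $\Delta$ on the triangle.

The first lemma says that small mismatch forces this situation.

**Lemma 1.** *For every $\varepsilon>0$ there are $R,\gamma,\eta_0>0$ with the following properties, whenever $\mu$ and the outbound norm are within a factor $1\pm\eta_0$ of $1$ and $\|\cdot\|_H$. Call $y\in Y$ good if the disc $B(y,R)$ lies in $\Omega_D$ and $\int_{B(y,R)}\Delta<\gamma$, and bad otherwise.*

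*(a) Within distance $1/\varepsilon$ of a good facility $y$, the facilities are obtained from the points of $y+\Lambda_0$ by moving each by less than $\varepsilon/2$.*

*(b) Suppose $0\le\Delta'\le\Delta$, and $\Delta-\Delta'$ has integral at most $\eta_0$ over every unit disc. Then for large $D$ the number of bad facilities is at most $C(D+\int_{\Omega_D}\Delta')$.*

Write $E_H$ for $E$ when the norm is $\|\cdot\|_H$ and $\mu=1$.

**Lemma 2.** *For small $\delta$,*

$$
E_H=Q+V,\qquad Q(\delta)=\tfrac18\sum_i\kappa_id_i^2 .
$$

*The function $V$ is continuously differentiable, and is a cubic form on each of finitely many polyhedral cones. Moreover $V\ge-C|\delta|Q$, and $E_H(\delta)>0$ for $\delta\ne0$.*

### 3.2 The Metric

Fix $a>0$, and for the rest of Section 3 take

$$
A_1=5a,\qquad A_2=2a .
$$

We make the sides of $H$ bulge slightly. For $1<h\le2$ let

$$
\tau_h(\xi)=\min\Big\{h,\ \frac{h^2}{2h-2}(1-|\xi|)\Big\},\qquad |\xi|\le 1 .
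$$

This is an even concave function of height $h$ and mean $1$, and it vanishes at $\pm1$. For small $\eta>0$ put

$$
\varphi_1=\tau_{2-\eta^{1/3}},\qquad \varphi_2(\xi)=\min\{\tau_2(\xi),\ 2-\eta+\tfrac32\xi\},\qquad \varphi_3=\tau_{3/2},
$$

and define

$$
\big\|\pm\tfrac{\rho}{2}(e_i+\xi s_i)\big\|=\rho\,\big(1-\eta\varphi_i(\xi)\big),\qquad \rho\ge0,\ |\xi|\le1. \tag{4}
$$

This function is continuous and positively homogeneous, and it is convex in each of the six cones. Its gradients are within $O(\eta)$ of those of $\|\cdot\|_H$, so it is also convex across their common rays. It is therefore a norm, with an 18-gon as unit ball. We use it for **both** inbound and outbound travel, and we set $\mu=1-\eta$.

**Lemma 3.** *There is a constant $E_0=O(\eta^2)$ such that, for small $\eta$ and $\delta$,*

$$
E(\delta)=E_0+E_H(\delta)-\frac\eta4\sum_i\kappa_id_i^2+\frac\eta2\,\delta_1\wedge\delta_2+O\big(\eta(\eta+|\delta|)^3\big).
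$$

If the tour uses the sides in $S\subseteq\{1,2,3\}$, we charge half of each of them to the triangle. A tour has one edge per facility, so we may also subtract a fixed price $\theta$ per edge. This gives

$$
W_S(\delta)=E(\delta)+\frac12\sum_{i\in S}\big(r\|e_i+\delta_i\|-\theta\big).
$$

The next lemma is the central calculation. It says that triangles prefer to have either no tour edge or two.

**Lemma 4.** *Fix a sufficiently small $\varepsilon$. For every sufficiently small $\eta$ there is an open interval of values $r\asymp\eta^{4/3}$, and for each such $r$ a price $\theta=2r+O(\eta r)$, such that the following hold on $|\delta|\le\varepsilon$.*

*(a) Both $W_\emptyset$ and $W_{\{1,2\}}$ are at least $E_0-C\eta^4$. Each is at most $E_0+C\eta^4$ at some point with $\delta_3=0$.*

*(b) For the other six sets $S$, we have $W_S\ge E_0+\eta r^2/5$.*

Note that $\eta r^2\asymp\eta^{11/3}$ is much larger than $\eta^4$.

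### 3.3 Upper Bound

Choose $(\delta,\delta')$ attaining

$$
W^*=\tfrac12\min\big\{W_{\{1,2\}}(\delta)+W_\emptyset(\delta'):\ |\delta|,|\delta'|\le\varepsilon,\ \delta_3=\delta_3'\big\}. \tag{5}
$$

By Lemma 4(a), $W^*=E_0+O(\eta^4)$.

Form parallel rows of facilities with step $e_3+\delta_3$. Displace successive rows alternately by $e_1+\delta_1$ and $e_1+\delta_1'$. We call this 2-periodic set the *zigzag layout* $X^*$. The strips between its rows are filled alternately by copies of $\pm T_\delta$ and of $\pm T_{\delta'}$.

In each strip of the first kind, let the truck alternate between sides 1 and 2. It then visits both bounding rows. By Property 1, $\mathcal E(X^*)\le 2W^*+\theta$. Set

$$
f=I-2W^*-\theta, \tag{6}
$$

which is positive for small $\eta$. Then (2) gives $z(X^*)\le\mu$, and the cost in $\Omega_D$ is at most $\mu D^2+O(D)$.

### 3.4 Lower Bound

Now take any $N$ facilities in $\Omega_D$ and any tour through them. Let $n_b$ be the number of bad facilities.

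By Lemma 1(a), each good facility is a vertex of six triangles that are translates of some $\pm T_\delta$ with $|\delta|\le\varepsilon$. Let $\mathcal T$ be the set of all these triangles. Their interiors are disjoint, because two nearby members belong to the same perturbed patch of $\Lambda_0$. A bad facility is a vertex of at most six of them. Therefore

$$
\big||\mathcal T|-2N\big|\le2n_b .
$$

On each triangle of $\mathcal T$, remove a mass $\min(E,\eta)$ from $\Delta$, and call the remainder $\Delta'$. For small $\eta$, Lemma 1(b) gives

$$
\int_{\Omega_D}\Delta'\ge c\,n_b-D. \tag{7}
$$

For $T\in\mathcal T$, let $S(T)$ be the set of its sides used by the tour. Let $W(T)$ be $W_{S(T)}$ with $E$ replaced by $\min(E,\eta)$.

A tour edge with a good endpoint is either a side of two triangles in $\mathcal T$, or has length at least $2+c$. Call it *long* in the second case, and let $n_l$ be the number of long edges. At most $n_b$ tour edges have no good endpoint. Hence (1) and (6) give

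$$
\mathrm{Cost}(Y)-\mu D^2\ge\sum_{T\in\mathcal T}\big(W(T)-W^*\big)+\int_{\Omega_D}\Delta'+c\,r\,n_l-C\eta\,n_b. \tag{8}
$$

Call $T$ *wrong* if $E>\eta$, or if $S(T)$ is neither $\emptyset$ nor $\{1,2\}$. Let $n_w$ be the number of wrong triangles. By Lemma 4 and $r\ll\eta$, a wrong triangle contributes at least $\eta r^2/5-C\eta^4$ to the sum. Every other triangle contributes at least $-C\eta^4$.

Among the triangles that are not wrong, pair two whenever they share side 3 and have different sets $S$. By (5), each pair contributes at least zero.

It remains to count the unpaired triangles. Consider a good facility that lies on no long edge and no wrong triangle. Its two sides of kind 3 separate its six triangles into two groups of three. Within a group, consecutive triangles share a side of kind 1 or 2, so all three have the same set $S$. The tour has exactly two edges at the facility. Thus one group has $S=\{1,2\}$ and the other has $S=\emptyset$, and the triangles along both sides of kind 3 are paired.

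Every unpaired triangle therefore has a vertex that is bad, or lies on a long edge, or lies on a wrong triangle. There are at most $6(n_b+2n_l+3n_w)$ such triangles. Combining this with (7) and (8), we obtain for small $\eta$

$$
\mathrm{Cost}(Y)\ge\mu D^2+\frac{\eta r^2}{6}\,(n_b+n_l+n_w)-CD. \tag{9}
$$

Hence $z^*=z(X^*)=\mu$.

### 3.5 Comparison with Lattices

Let $X$ be a lattice of density $\nu$. Away from the boundary, its facilities are either all bad or all good.

If they are bad, Lemma 1(b) gives $\mathcal E(X)\ge c$, whereas $I-f=O(r)$. If they are good, all triangles are copies of a single $\pm T_\delta$, and every tour edge is at least as long as its shortest side. Then

$$
\mathcal E(X)\ge\theta+2\min_iW_{\{i\}}(\delta).
$$

In both cases (2), (6) and Lemma 4(b) give $z(X)-\mu\ge\nu\eta r^2/3$. Lattices of bounded cost have $\nu$ bounded below, so the gap is uniform over all lattices.

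As $a\to0$, the hexagon $H$ tends to a square, which is a linear image of the rectilinear unit ball. Also, the price $\theta$ cancels in (6), and $f$ is a continuous decreasing function of $r$. Thus $r/f^{2/3}$ ranges over an open interval. We have proved the following.

**Proposition 2.** *Arbitrarily close to the rectilinear norm there is a polygonal norm with the following properties, when it is used for both inbound and outbound travel and $r/f^{2/3}$ lies in a certain nonempty open interval.*

1. *The zigzag layout defined by (5), suitably scaled, is optimal among all layouts.*
2. *The minimum cost in $\Omega_D$ is $z^*D^2+O(D)$.*
3. *The infimum of $z(X)$ over all lattices $X$ is strictly greater than $z^*$.*

By (9), the pattern is also necessary. In any solution whose cost is within $o(D^2)$ of the minimum, the tour zigzags at all but $o(D^2)$ facilities.

## 4 Spatial Configuration under Two Hexagonal Metrics

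Now let the outbound norm be $\|\cdot\|_H$ for an arbitrary hexagon $H$, and take $\mu=1$. Given $m$, we will choose a large integer $L$ and then let $r\to0$. The constants $c$ and $C$ do not depend on $L$ or $m$.

### 4.1 The Inbound Metric

For a small matrix $G$, the mismatch per facility of the lattice $(1+G)\Lambda_0$ is

$$
\Phi(G)=2E_H(Ge_1,Ge_2,Ge_3).
$$

Its quadratic part vanishes exactly on the multiples of the matrix $J$ defined by $Je_1=A_1s_1$ and $Je_2=A_2s_2$. By (3), $J$ has zero trace and positive determinant. We may therefore use an inner product in which $J$ is a multiple of a quarter turn.

The quadratic part of $\Phi$ is then comparable to $|G^{\rm sym}|^2$, where $G^{\rm sym}$ is the symmetric part of $G$. By Lemma 2, the cubic part is positive at $\pm J$. Hence $\Phi(G)\ge c|G|^3$ on a fixed closed ball $U$ about zero.

Consider the following basis of $\Lambda_0$, with dual basis $b_1^*,b_2^*$:

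$$
b_1=Le_1+e_2,\qquad b_2=(2L+1)e_1+2e_2 .
$$

Put

$$
t=\frac{2\langle b_1,b_2\rangle}{|b_1|^2+|b_2|^2},\qquad \ell_1=b_1^*+tb_2^*,\qquad \ell_2=b_2^*+tb_1^* .
$$

Then $t\to4/5$ as $L\to\infty$, and $|\ell_i|\le CL$. Define

$$
\|x\|_{\rm in}=\max\big\{|\ell_1(x)|,\ |\ell_2(x)|,\ \tfrac34|b_1^*(x)-b_2^*(x)|\big\}.
$$

This norm has a hexagonal unit ball, and it equals $\ell_i$ near $b_i$. The vectors $\pm b_1,\pm b_2$ have length $1$. Every other nonzero vector of $\Lambda_0$ has length at least $3/2$.

Our benchmark is

$$
\mathcal E_0=\min_{i\in\{1,2\}}\ \min_{G\in U}\ \big\{\Phi(G)+r+r\,\ell_i(Gb_i)\big\}.
$$

Let $G_0$ attain it. Comparison with $G=0$ gives $\mathcal E_0\le r$ and $|G_0|^2\le CrL^2$. Thus $G_0$ is interior for small $r$, and stationarity gives

$$
|G_0^{\rm sym}|\le C\big(|G_0|^2+rL^2\big)\le CrL^2 .
$$

The choice of $t$ makes the map $Mx=\ell_1(x)b_1-\ell_2(x)b_2$ symmetric. Its eigenvalues are $\pm\sqrt{1-t^2}$. Consequently

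$$
|\ell_1(G_0b_1)-\ell_2(G_0b_2)|=|\operatorname{tr}(G_0M)|\le C|G_0^{\rm sym}|\le CrL^2. \tag{10}
$$

So a tour on the lattice $(1+G_0)\Lambda_0$ can mix the two steps at an extra cost of at most $Cr^2L^2$ per facility.

### 4.2 Upper Bound

Call $ke_1+\mathbb Ze_2$ *column $k$*. Starting in column $0$, take the steps $b_2,-b_1,-b_1$ a total of $L$ times, and then take $b_2$ once more. The columns visited are

$$
0,\ 2L+1,\ L+1,\ 1,\ 2L+2,\ L+2,\ 2,\ \dots,\ 3L,\ 2L,\ L,\ 3L+1 .
$$

Repeated with period $n=3L+1$, this path meets every column exactly once. Its translates by multiples of $e_2$ partition $\Lambda_0$.

Apply $1+G_0$, and then shift column $k+1$ relative to column $k$ by $y_ke_2$. Here $(y_k)$ is a small $n$-periodic sequence with mean zero. Since $\Phi$ has a Lipschitz gradient, the mismatch per facility is at most $\Phi(G_0)+C\,\overline{y^2}$. A bar denotes the average over $k$.

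Let $N_{ik}$ count the steps $\pm b_i$ of one path that cross between columns $k$ and $k+1$, and put

$$
F_k=N_{1k}\,\ell_1(e_2)+N_{2k}\,\ell_2(e_2).
$$

The shifts change the mean step length by $\overline{Fy}$. By (10), the resulting layout $X_L$ satisfies

$$
\mathcal E(X_L)\le\mathcal E_0+Cr^2L^2+C\,\overline{y^2}+r\,\overline{Fy}.
$$

We have $\ell_1(e_2)=(2-t)L+1$ and $\ell_2(e_2)=(2t-1)L+t$. For large $L$, both lie in $[L/2,2L]$.

- For $0\le k\le L/20$, at most $2k+1$ steps cross, so $F_k\le L^2/4$.
- For $L\le k\le2L$, all $L+1$ steps $b_2$ of the period cross, so $F_k\ge L^2/2$.

The variance of $(F_k)$ is therefore at least $cL^4$. Taking $y_k=-r(F_k-\overline F)/(2C)$ gives, for large $L$ and then small $r$,

$$
\mathcal E(X_L)\le\mathcal E_0-c_0r^2L^4, \tag{11}
$$

where $c_0>0$ depends only on $H$.

### 4.3 Lower Bound for Short Periods

Let $X$ be $m$-periodic with $\mathcal E(X)\le\mathcal E_0$. Its mismatch per facility is at most $r$. By Lemma 1(b), for any fixed $\varepsilon$ and small $r$, the fraction of bad facilities is below $1/m$. Periodicity then forces every facility to be good.

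The maps that send a facility to its neighbors near $e_1$ and $e_2$ are commuting bijections. They define an action of $\Lambda_0$ in which $u$ moves each facility by $u+O(\varepsilon|u|)$, so the action is free. It is transitive because the triangles around one orbit form an open and closed subset of the plane. Thus

$$
X=\{x_0+(1+G)u+w_u:\ u\in\Lambda_0\},
$$

where $w$ has mean zero and is periodic under a sublattice of index at most $m$. Write $|w|=\max_u|w_u|$. Since $\varepsilon$ is arbitrary, $|G|+|w|\to0$ as $r\to0$, uniformly in $X$.

Each triangle $T$ is deformed by a matrix $G_T$. The average of the $G_T$ is $G$, and the mismatch per facility is the average of the $\Phi(G_T)$.

If every $G_T-G$ is a multiple of $J$, agreement along common edges makes these multiples equal. They then vanish, and so does $w$. Only finitely many sublattices occur. Hence the average of the quadratic part of $\Phi(G_T)$ exceeds its value at $G$ by at least $c_m|w|^2$, where $c_m>0$ depends only on $H$ and $m$.

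The cubic part changes by only $o(|w|^2)$. Indeed, its first-order term averages to zero, and its gradient has Lipschitz constant $O(|G|+|w|)$ in the relevant range.

For small $r$, any two facilities are at inbound distance at least $1+\min_i\ell_i(Gb_i)-CL|w|$. Therefore

$$
\mathcal E(X)\ge\mathcal E_0+\tfrac12c_m|w|^2-CrL|w|\ge\mathcal E_0-C_mr^2L^2, \tag{12}
$$

with $C_m$ independent of $L$. The final bound holds trivially when $\mathcal E(X)>\mathcal E_0$, so it holds for every $m$-periodic layout.

Choose $L$ large enough that also $c_0L^2>2C_m$, and put $f=I-\mathcal E_0+\frac12c_0r^2L^4$. By (2), (11) and (12),

$$
z(X_L)<1<z(X)\qquad\text{for every $m$-periodic }X .
$$

Finally, $f$ is continuous in $r$ and tends to $I$ as $r\to0$, so every small value of $r/f^{2/3}$ occurs.

**Proposition 3.** *Let the outbound unit ball be any centrally symmetric convex hexagon, and let $m\ge1$. There is an inbound norm with a hexagonal unit ball such that, for all sufficiently small positive $r/f^{2/3}$, no $m$-periodic layout is optimal.*

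## 5 Discussion

### 5.1 Sensitivity to the Metric

Changing a norm by a factor of at most $1+\alpha$ changes the cost of every layout by at most that factor. The gap in Proposition 2 is uniform over lattices. Lattices therefore fail to be optimal on an open set of single metrics, which includes smooth and strictly convex ones. We have proved optimality of the zigzag layout only for the norms (4).

### 5.2 Source and Size of the Savings

On a straight row, the two tour edges at a facility pull in opposite directions and cancel. Only a uniform deformation of the lattice can respond to them. A turning tour leaves a net force on each facility, and the layout gains by yielding to it.

The two effects compete in equation (15) below. Straight rows gain by rotating the lattice, which puts a term $+5r^2$ against the zigzag. The tilted top of $\varphi_2$ contributes $-6r^2$ in its favor. In Section 4, the forces accumulate over about $L$ columns, so a long period gains order $r^2L^4$ while a bounded period gains at most order $r^2L^2$.

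These savings are small. In Proposition 2, the relative advantage over the best lattice is of order $\eta^{11/3}$. Our results limit what can be proved about lattice designs, but they do not show that such designs perform poorly in practice.

## 6 Conclusion

Lattice optimality in the transshipment problem depends on the metric. It holds whenever outbound travel is rectilinear. It can fail after an arbitrarily small change in that metric, and for one such family and an interval of costs we have identified an optimum with paired rows and a zigzag tour. With a hexagonal outbound metric and a freely chosen inbound metric, no fixed number of facilities per period suffices.

We have not determined the optimum for every norm, nor in the setting of Proposition 3. It remains open whether some periodic layout is always optimal, whether a single metric can force long periods, and how large the loss from using a lattice can be.

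## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

We first recall why every tiling by translates of $H$ is a translate of the lattice tiling. Suppose a vertex lay in the interior of a side of another tile. Then corners of translates of $H$ would fill a half-plane. One corner is too small. Equal corners overlap, and opposite corners do not fit in one half-plane. Any other two have angle sum greater than $\pi$. So the tiling is edge-to-edge, and each neighbor of a tile is determined.

(a) Suppose the claim fails along a sequence with $y=0$, $R\to\infty$ and $\gamma,\eta_0\to0$. Two facilities within a small fixed distance create mismatch bounded away from zero. The facility sets are therefore eventually uniformly separated on each compact set, and a subsequence converges locally. The limit contains $0$ and has zero mismatch, so it is $\Lambda_0$. This is a contradiction.

(b) Divide $\Omega_D$ into congruent cells of area bounded below, small enough that $\psi_y\ge1/2$ on the cell containing $y$. A cell with $n\ge2$ facilities has $\Delta\ge(n-1)/2$. After decreasing $\eta_0$, it carries at least $cn$ of the mass of $\Delta'$.

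The remaining facilities are alone in their cells, so their discs $B(y,R)$ have bounded overlap. Only $O(D)$ of these discs leave $\Omega_D$. Each other bad facility has $\int_{B(y,R)}\Delta'\ge\gamma/2$ if $\eta_0$ is small. Summing proves the claim. ∎

### A.2 Proof of Lemma 2

Place the vertices of $T_\delta$ at $v_i+w_i$, where $v_i=\frac12(s_j+s_k-s_i)$ and $\sum w_i=0$. Then $w$ is linear in $\delta$. When $w=0$, the three hexagons meet at the origin, and their common sides meet $T_0$ in the three *arms* $[0,s_i/2]$. For small $w$, the mismatch in $T_\delta$ is supported within $C|\delta|$ of these arms.

On arm $i$, beyond distance $C|\delta|$ from the origin, only facilities $j$ and $k$ matter. Write a point as their midpoint plus $\frac12(te_i+\xi s_i)$. The area element is $\frac12\kappa_i\,dt\,d\xi$, and the arm corresponds to $-1+O(|\delta|)\le\xi\le0$. Their mismatch is symmetric about the midpoint, so cutting along the side of $T_\delta$ gives the same integral as cutting at $\xi=0$.

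The two functions $\psi$ equal $-d_i/2\mp t$. In general, two functions $P\mp\alpha t$ with $\alpha>0$ give

$$
\Delta=(|P|-\alpha|t|)_+,\qquad \int\Delta\,dt=P^2/\alpha. \tag{13}
$$

Arm $i$ therefore contributes $\kappa_id_i^2/8$ per unit of $\xi$. Discarding the nonnegative contribution near the origin gives $E_H\ge(1-C|\delta|)Q$.

Near the arms, each relevant $\psi$ is the minimum of two linear functions of $x-w_i$. The six linear parts are nonzero and distinct. Extend these formulas to the whole plane. The resulting mismatch is piecewise linear and positively homogeneous in $(x,w)$.

Cut each extended arm at $\rho s_i/2$, along the direction $e_i$. For $\rho\ge C|\delta|$ the integral is $\rho Q+V_0(w)$, with $V_0$ independent of $\rho$. Scaling shows that $V_0$ is positively homogeneous of degree three.

The pieces of the integrand are bounded by lines with fixed directions and offsets linear in $w$. Hence $V_0$ is polynomial on finitely many polyhedral cones. For each $w$, the integrand has a bounded $w$-derivative that is continuous outside finitely many lines. Dominated convergence shows that $V_0$ is continuously differentiable.

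Moving the cuts from $\rho=1$ to the actual midpoints adds terms $d_i^2$ times a linear function of $w$. This proves the statement about $V$.

Finally, if $E_H(\delta)=0$, then $H$ tiles by the lattice generated by $T_\delta$. By A.1, this forces $\delta=0$. ∎

### A.3 Proof of Lemma 3

Put $\zeta=\eta+|\delta|$. All mismatches below are supported within $O(\zeta)$ of the arms, and $\Delta$ is a Lipschitz function of the three values $\psi$.

Replacing $\varphi_2$ by $\tau_2$ changes the norm by $O(\eta^2)$ in cones of angle $O(\eta)$. It changes $E$ by $O(\eta^3\zeta)$. We may thus assume that each $\varphi_i$ is even and has mean $1$.

Let $\widetilde E$ be the value for the norm $\|\cdot\|_H$ with $\mu=1-\eta$. The three corner sectors of $T_\delta$, together with their reflections, fill a full turn. No ball reaches the opposite side of the triangle. Hence

$$
\widetilde E=\tfrac12 I+\int_{T_\delta}\min_y\|x-y\|_H\,dx-\mu|T_\delta|,
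$$

where here $I=\mu^3|H|/3$. Since $|H|=2|T_0|$, equation (3) gives

$$
\widetilde E=E_H+\frac\eta2\sum_i\kappa_id_i+\frac\eta2\,\delta_1\wedge\delta_2+\text{const}, \tag{14}
$$

with a constant of order $\eta^2$.

We compare $E$ with $\widetilde E$. Within $O(\zeta)$ of the origin, the two versions of each $\psi$ differ by $O(\eta\zeta)$, because $\varphi_i(\pm1)=0$. This region contributes $O(\eta\zeta^3)$.

On arm $i$, use the coordinates of A.2 and drop the index. Put

$$
\chi=\varphi-\xi\varphi',\qquad \alpha=1-\eta\chi .
$$

If $\xi$ is not within $O(\zeta)$ of a breakpoint of $\varphi$, then (4) and evenness show that the two functions $\psi$ are exactly

$$
\eta(\varphi-1)-\tfrac12\alpha d\ \mp\ \big(\alpha t-\tfrac12\eta\varphi'\sigma\big).
$$

Near the breakpoints these formulas have error $O(\eta\zeta)$ on a set of area $O(\zeta^2)$, which again contributes $O(\eta\zeta^3)$. After a shift of $t$, formula (13) gives

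$$
\int\Delta\,dt=\frac{\eta^2(\varphi-1)^2}{\alpha}-\eta(\varphi-1)d+\frac{\alpha d^2}{4}.
$$

The corresponding expression for $\widetilde E$ is obtained by setting $\varphi=0$. Near $\xi=-1$ the two differ by $O(\eta\zeta^2)$, so their difference may be integrated over all of $[-1,0]$.

Since $\int_{-1}^0\varphi=1$ and $\int_{-1}^0\chi=2$, arm $i$ contributes

$$
\text{const}-\tfrac12\eta\kappa_id_i-\tfrac14\eta\kappa_id_i^2+O(\eta\zeta^3)
$$

to $E-\widetilde E$, again with a constant of order $\eta^2$. Adding (14) proves the lemma. ∎

### A.4 Proof of Lemma 4

Let $r\asymp\eta^{4/3}$, and let $\iota_i$ be the indicator of $i\in S$. By concavity of $\varphi_i$,

$$
\|e_i+\delta_i\|\ge(2+d_i)\big(1-\eta\varphi_i(0)\big)-\eta\varphi_i'(0)\sigma_i .
$$

Equality holds when $|\delta|=O(r)$, because each $\varphi_i$ is affine on $|\xi|\le2\eta/7$. Here $\varphi_2'(0)=3/2$ and $\varphi_1'(0)=\varphi_3'(0)=0$.

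Use the four coordinates

$$
x_i=d_i+2r\iota_i/\kappa_i\quad(i=1,2,3),\qquad \omega=\sigma_3/2 .
$$

Lemmas 2 and 3 give

$$
W_S-E_0\ge\sum_i\frac{\kappa_ix_i^2}{8}+\sum_{i\in S}\Big[r\big(1-\eta\varphi_i(0)\big)-\frac{r^2}{2\kappa_i}-\frac\theta2\Big]+\frac\eta2P+V+O\big(\eta(\eta+|\delta|)^3\big),
$$

where

$$
P=\delta_1\wedge\delta_2-\tfrac32r\iota_2\sigma_2-\sum_i\Big(\tfrac12\kappa_id_i^2+r\iota_i\varphi_i(0)d_i\Big).
$$

This $P$ is a quadratic form in $(x,\omega,r)$ with bounded coefficients.

*The value at $x=0$.* Suppose first that $3\notin S$. Then

$$
\delta_1=(5a\omega-2r\iota_2,\ -2r\iota_1),\qquad \delta_2=(2r\iota_2,\ 2a\omega+2r\iota_1),
$$

and therefore

$$
\delta_1\wedge\delta_2=10a^2\omega^2+ar\omega(10\iota_1-4\iota_2),\qquad 
\sigma_2=4a\omega+4r\iota_1-4ar\iota_2/\kappa_2 .
$$

Apart from multiples of $r^2\iota_1$ and $r^2\iota_2$, the form $P$ equals

$$
10a^2\omega^2+10ar\omega(\iota_1-\iota_2)-6r^2\iota_1\iota_2 .
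$$

Completing the square gives

$$
P|_{x=0}=10a^2(\omega-\omega_S)^2+(5-6)\,r^2\iota_1\iota_2+r^2(\beta_1\iota_1+\beta_2\iota_2), \tag{15}
$$

where $\omega_S=r(\iota_2-\iota_1)/(2a)$. The numbers $\beta_1,\beta_2$ are bounded and do not depend on $S$ or $r$.

If $3\in S$, the coefficient of $\omega^2$ is unchanged. In that case $P|_{x=0}=10a^2(\omega-\omega_S)^2+O(r^2)$ for some $\omega_S=O(r)$.

*The error terms.* Put $y=\omega-\omega_S$. Then $|\delta|\le C(r+|x|+|y|)$ and $|x|,|y|\le C\varepsilon$. With constants independent of $\varepsilon$,

$$
\begin{aligned}
\eta\,\big|P-P|_{x=0}\big|&\le C\eta|x|(r+|x|+|y|),\\
-V\le C|\delta|Q&\le C\varepsilon|x|^2+Cr^2(r+|x|+|y|),\\
\eta(\eta+|\delta|)^3&\le C\eta^4+C\varepsilon\eta(|x|^2+y^2).
\end{aligned}
$$

Take $\varepsilon$ small, and then $\eta$ small. By the arithmetic-geometric mean inequality, the positive terms $\sum\kappa_ix_i^2/8+5a^2\eta y^2$ absorb these errors up to

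$$
O(\eta^4+r^3+r^4/\eta+\eta^2r^2)=O(\eta^4).
$$

Set $\beta_3=0$ and

$$
t_i=r\big(1-\eta\varphi_i(0)\big)-\frac{r^2}{2\kappa_i}+\frac12\eta r^2\beta_i .
$$

For $3\notin S$ we have shown that

$$
W_S\ge E_0+\sum_{i\in S}(t_i-\theta/2)-\tfrac12\eta r^2\iota_1\iota_2-C\eta^4. \tag{16}
$$

At $x=y=0$ we have $|\delta|=O(r)$ and $V=O(r^3)$, so (16) is attained up to $O(\eta^4)$. For $S=\emptyset$ and $S=\{1,2\}$, this point has $\delta_3=0$. If $3\in S$, inequality (16) holds with $C\eta r^2$ in place of $C\eta^4$.

*The choice of $r$ and $\theta$.* We have

$$
t_1-t_2=\eta r(\eta^{1/3}-\eta)-\frac{r^2}{2}\Big(\frac1{\kappa_1}-\frac1{\kappa_2}+O(\eta)\Big).
$$

Since $\kappa_1<\kappa_2$, this expression has a root $r\asymp\eta^{4/3}$. Take an open interval about the root on which $|t_1-t_2|<\eta r^2/20$, and set

$$
\theta=t_1+t_2-\tfrac12\eta r^2 .
$$

For $S=\emptyset$ and $S=\{1,2\}$, the middle terms of (16) cancel. This proves (a).

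For $i=1,2$ we have $t_i-\theta/2\ge\frac9{40}\eta r^2$. Also $t_3-\theta/2=(\frac12+o(1))\eta r$, which is much larger than $\eta r^2$. Since $\eta^4=o(\eta r^2)$, part (b) follows. ∎
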